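# A Correction and a Short Proof for Sequential Probabilistically Robust Controller Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chin, Manzie, Shames, Nešić and Rowe proposed a sequential algorithm for tuning a controller from black-box simulations. Their main theorem asserts that the tuned controller meets a performance threshold, on an independently drawn plant, with a prescribed probability. We show that this theorem is false as stated, for every positive value of its copula tolerance, because the stopping rule biases which candidate is returned. We then amend the step that computes the confidence bounds. For the amended algorithm we prove the asserted probability bound, under the original assumptions and over the full range of parameters. The proof is short, and rests on a Gaussian coupling and Hoeffding's inequality.

*Key words:* Randomised algorithms; Robust control; Ordinal optimisation; Optional stopping; Selection bias.

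## 1 Introduction

Randomised algorithms deal with plant uncertainty by replacing an intractable design problem with finitely many simulations [1, 2]. Ordinal optimisation (OO) takes a similar view, and studies the chance that the best-ranked of several candidates is acceptable [3]. Chin, Manzie, Shames, Nešić and Rowe [4] combined the two, using the copula bounds of [5]. Their algorithm draws candidates one at a time, stops once an estimated success probability is high enough, and returns the best-ranked candidate. Their main result [4, Theorem 4] asserts a failure probability of at most $\delta+\beta_1+\beta_2+\nu$. The first three terms are settings of the algorithm, and $\nu$ measures the departure from a Gaussian copula.

In sequential statistics, two hazards of data-dependent stopping are well known. Firstly, a confidence bound for a fixed sample size need not hold at a stopping time. The standard remedy is a confidence sequence [6, 7], and the same issue was recently raised for the verification of Markov decision processes in [8]. Secondly, a rule that stops sooner on favourable observations biases what is selected [9, 10], which can be countered by holding data out [11]. Both hazards affect the proof in [4], and we know of no earlier correction or alternative proof.

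This paper does not prove [4, Theorem 4] as stated, since that statement is false (Theorem 2). We prove the same bound, under the same assumptions, after two amendments to the confidence bounds (Theorem 1). The plant simulation of the current best candidate is withheld, and the confidence budget is shared among the sample sizes.

The argument in [4] passes through five lemmas, two intermediate theorems, a corollary and two appendices. Ours needs two short lemmas beyond the Gaussian bound that defines the algorithm. Monotonicity in the correlation follows by adding noise to the ranking, which is Blackwell's garbling idea [12] combined with the optimality of selecting the best score [5, Proposition 3.1]. Termination needs no bound on the distribution of the stopping time. The deterministic reference time in our proof, and the use of Hoeffding's inequality, are retained from [4].

Section 2 recalls the setting, and Section 3 constructs the amended confidence bounds. Section 4 states the algorithm and proves the guarantee. Section 5 gives the counterexample, which is not needed for that proof.

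## 2 Preliminaries

### 2.1 Notation

We write $\Phi$ for the standard Gaussian distribution function, with $\Phi^{-1}(1)=\infty$, and $F_Y$ for the distribution function of $Y$. The indicator of an event $\mathcal A$ is $\mathbb I_{\mathcal A}$. We put $W_{1:n}=\min\{W_1,\dots,W_n\}$ and $x_\pm=\max\{\pm x,0\}$.

### 2.2 Problem Setup

A controller $\theta$ incurs a cost $J(\psi,\theta)$ on a plant $\psi$, and controllers are ranked by a score $\overline J(\theta)$. Both functions are real-valued and measurable. Let the candidates $\theta_1,\theta_2,\ldots\sim\mathcal P_\theta$ and the plants $\psi^\sharp,\psi_1,\psi_2,\ldots\sim\mathcal P_\psi$ be mutually independent. The observations are
$$(Z_i,X_i)=\big(\overline J(\theta_i),\,J(\psi_i,\theta_i)\big),$$
and $\psi^\sharp$ is reserved for testing. Given a threshold $J^*$ and a risk $\gamma$, the goal is a controller $\theta^*$ with
$$\Pr\big(J(\psi^\sharp,\theta^*)\le J^*\big)\ge1-\gamma. \tag{1}$$
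The *leader* at time $n$ is the first index $I_n$ that minimises $Z_i$ over $i\le n$.

### 2.3 Copula Modelling

Let $W,\xi$ be independent standard Gaussians. The Gaussian copula $C_r$ is the law of $\big(\Phi(W),\Phi(rW+\sqrt{1-r^2}\,\xi)\big)$. Its conditional distribution function given $W=w$ is
$$G_{a,r}(w)=\Pr\big(rw+\sqrt{1-r^2}\,\xi\le\Phi^{-1}(a)\big),\qquad a,r\in(0,1],$$
which is non-increasing in $w$. The Kendall correlation of the observations, and the correlation of their associated Gaussian copula, are
$$\kappa=\mathbb E\big[\operatorname{sign}\big((Z_1-Z_2)(X_1-X_2)\big)\big],\qquad\rho=\sin(\pi\kappa/2).$$

### 2.4 Standing Assumptions

The following are the four assumptions of [4], written for a generic observation $(Z,X)$.

**Assumption 1.** The pair $(Z,X)$ has a continuous distribution, and $\kappa>0$.

**Assumption 2.** For a given $\nu\in[0,1)$ and all $a,z\in(0,1)$,
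$$\Pr\big(F_X(X)\le a\mid F_Z(Z)=z\big)\ge G_{a,\rho}\big(\Phi^{-1}(z)\big)-\nu.$$

**Assumption 3.** The probability $\alpha:=\Pr(X\le J^*)$ is positive.

**Assumption 4.** Independent draws from $\mathcal P_\theta$ and $\mathcal P_\psi$ are available.

Put $G=G_{\alpha,\rho}$ and $W_i=\Phi^{-1}(F_Z(Z_i))$. The $W_i$ are independent standard Gaussians, and $W_{I_n}=W_{1:n}$. Assumption 2 with $a=\alpha$ gives
$$\Pr(X_i\le J^*\mid Z_i)\ge G(W_i)-\nu\quad\text{almost surely}, \tag{2}$$
and this holds trivially if $\alpha=1$.

### 2.5 Ordinal Optimisation

Under the copula $C_r$, the cost of the leader at time $n$ lies below the $a$-quantile with probability
$$p_n(a,r)=\mathbb E\,G_{a,r}(W_{1:n}).$$
The algorithm uses an explicit lower bound on $p_n$. For $\omega\in(0,\pi/2)$, let
$$c_1=\frac12-\frac\omega\pi,\quad c_2=\frac{\cot\omega}{\pi-2\omega},\quad\mu_n=-\sqrt{\frac{\log(nc_1)}{c_2}},\quad\sigma_n^2=\frac{-\log\log2}{2c_2\big(\log(nc_1)-\log\log2\big)}.$$
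Whenever $nc_1\ge1$, we have
$$\sigma_n^2\le\frac1{2c_2}=\pi c_1\cot(\pi c_1)<1. \tag{3}$$

**Lemma 1 (Gaussian lower bound [5, Theorem 4.1]).** *For each $\omega$ there is an integer $n^*(\omega)\ge1/c_1$ such that, for all $n\ge n^*(\omega)$ and $a,r\in(0,1]$,*
$$p_n(a,r)\ge\Phi\left(\frac{\Phi^{-1}(a)-r\mu_n}{\sqrt{1-r^2+r^2\sigma_n^2}}\right). \tag{4}$$

**Proof.** A short proof is included in Appendix A. ∎

Fix any valid choice of $n^*(\cdot)$, and let $\widehat p_n(a,r)$ be the supremum of the right-hand side of (4) over $\Omega_n=\{\omega:n\ge n^*(\omega)\}$. This is undefined when $\Omega_n$ is empty, $a\le0$ or $r\le0$. In those cases we set $\widehat p_n=0$, so that sampling continues. For fixed $\omega$ we have $\mu_n\to-\infty$, while the denominator in (4) is at most one. Hence
$$\inf\{\widehat p_n(a,r):\ \alpha/2\le a\le1,\ \rho/2\le r\le1\}\to1. \tag{5}$$

## 3 Success Probability Lower Confidence Bound

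We first show that underestimating $\alpha$ and $\rho$ is safe.

**Lemma 2 (Monotonicity).** *If $0<a\le\alpha$ and $0<r\le\rho$, then $p_n(a,r)\le p_n(\alpha,\rho)$.*

**Proof.** Take independent standard Gaussians $W_i,\xi_i,\zeta_i$ for $i\le n$, and set
$$Y_i=\rho W_i+\sqrt{1-\rho^2}\,\xi_i,\qquad W_i'=\frac r\rho W_i+\sqrt{1-\frac{r^2}{\rho^2}}\,\zeta_i.$$
Let $L$ be the index minimising $W_i'$. The pairs $(W_i',Y_i)$ are independent standard Gaussian pairs with correlation $r$, and $(L,W_L)$ is independent of the $\xi_i$. Therefore
$$p_n(a,r)=\Pr\big(Y_L\le\Phi^{-1}(a)\big)\le\Pr\big(Y_L\le\Phi^{-1}(\alpha)\big)=\mathbb E\,G(W_L)\le\mathbb E\,G(W_{1:n}).\qquad∎$$

The point estimators used in [4] are
$$\widehat\alpha_n=\frac1n\sum_{i\le n}\mathbb I_{\{X_i\le J^*\}},\qquad\widehat\kappa_n=\binom n2^{-1}\sum_{i<j\le n}\operatorname{sign}\big((Z_i-Z_j)(X_i-X_j)\big). \tag{6}$$
Let $n_0\ge1$ be the size of the initial sample, and let $n>n_0$.

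**Definition 1 (Original bounds [4]).** For $\beta_1,\beta_2\in(0,1)$, put
$$\underline\alpha_n=\widehat\alpha_n-\sqrt{\frac{\log(1/\beta_1)}{2n}},\qquad\underline\rho_n=\sin\Big(\frac\pi2(\widehat\kappa_n)_+\Big)-\pi\sqrt{\frac{\log(1/\beta_2)}{2\lfloor n/2\rfloor}}. \tag{7}$$

**Definition 2 (Amended bounds).** The amended bounds at time $n$ are given by (6) and (7), with two substitutions.

- (i) The cost $X_{I_n}$ of the current leader is replaced by $+\infty$.
- (ii) Each $\beta_j$ is replaced by $w_n\beta_j$, where $w_n=n_0/(n(n-1))$. Note that $\sum_{n>n_0}w_n=1$.

Since the leader has the smallest score, (i) gives each term of (6) that involves the leader its lowest possible value. Thus it can only lower the two estimators, by at most $1/n$ and $4/n$ respectively.

**Lemma 3 (Simultaneous confidence bound).** *Under either definition, $(\underline\alpha_n,\underline\rho_n)\to(\alpha,\rho)$ in probability. Under Definition 2, with probability at least $1-\beta_1-\beta_2$,*
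$$\widehat p_n(\underline\alpha_n,\underline\rho_n)\le p_n(\alpha,\rho)\quad\text{for all }n>n_0. \tag{8}$$

**Proof.** Apply Hoeffding's inequalities for bounded means and U-statistics [13, Theorem 1 and (5.7)] to the unaltered estimators (6). For $t>0$ and either sign, they state that
$$\Pr\big(\pm(\widehat\alpha_n-\alpha)\ge t\big)\le e^{-2nt^2},\qquad\Pr\big(\pm(\widehat\kappa_n-\kappa)\ge t\big)\le e^{-\lfloor n/2\rfloor t^2/2}. \tag{9}$$
Convergence follows, because the widths and the effect of (i) tend to zero.

The map $x\mapsto\sin(\pi x_+/2)$ is non-decreasing and $\pi/2$-Lipschitz on $[-1,1]$. As (i) only lowers the estimators, (9) shows that the amended bounds satisfy $\Pr(\underline\alpha_n>\alpha)\le w_n\beta_1$ and $\Pr(\underline\rho_n>\rho)\le w_n\beta_2$. The union of these events over $n>n_0$ has probability at most $\beta_1+\beta_2$. Outside it, Lemmas 1 and 2 give (8). ∎

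## 4 Sequential Learning Algorithm

With the original bounds in Step 2, the following is Algorithm 2 of [4].

> **Algorithm 1** (Sequential controller tuning)
>
> **Require:** $\delta,\beta_1,\beta_2$, a threshold $J^*$, and an initial sample of size $n=n_0$.
>
> 1. Increase $n$ by one and observe $(Z_n,X_n)$.
> 2. Compute the bounds $\underline\alpha_n,\underline\rho_n$.
> 3. Set $q_n=\widehat p_n(\underline\alpha_n,\underline\rho_n)$. If $q_n<1-\delta$, return to Step 1.
> 4. Set $\tau=n$ and output $\theta_\tau^*=\theta_{I_\tau}$.

**Theorem 1 (Controller tuning guarantee).** *Let Assumptions 1–4 hold. Let $\gamma\in(\nu,1]$, and let $\delta,\beta_1,\beta_2>0$ satisfy $\delta+\beta_1+\beta_2=\gamma-\nu$. For every $n_0\ge1$, Algorithm 1 with the amended bounds stops almost surely, and*
$$\Pr\big(J(\psi^\sharp,\theta_\tau^*)\le J^*\big)\ge1-\gamma.$$

**Proof.** *The algorithm stops.* By Lemma 3 and (5), $q_n\to1$ in probability. Hence $\Pr(\tau\le n)\ge\Pr(q_n\ge1-\delta)\to1$. This step also applies to the original bounds.

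*It rarely stops early.* Let $N$ be the least $n$ with $p_n(\alpha,\rho)\ge1-\delta$, which is finite by (5). On the event (8), we have $p_\tau(\alpha,\rho)\ge q_\tau\ge1-\delta$, so $\tau\ge N$. Thus
$$\Pr(\tau<N)\le\beta_1+\beta_2. \tag{10}$$

*The selection does not use the cost of the selected candidate.* The event $\{I_\tau=i\}$ says that the algorithm has not stopped before time $i$, that sample $i$ becomes the leader, and that the algorithm stops before this leader is displaced. By (i), $X_i$ is not used until it is displaced. So the event is determined by $Z_i$ and the pairs $(Z_j,X_j)$ with $j\ne i$. Those pairs are independent of $\big(Z_i,J(\psi^\sharp,\theta_i)\big)$, which has the same law as $(Z_i,X_i)$. Hence (2) gives
$$\Pr\big(I_\tau=i,\ J(\psi^\sharp,\theta_i)\le J^*\big)\ge\mathbb E\big[\mathbb I_{\{I_\tau=i\}}\big(G(W_i)-\nu\big)\big]. \tag{11}$$

Now sum (11) over $i$. Since $0\le G\le1$, and $G(W_{1:\tau})\ge G(W_{1:N})$ whenever $\tau\ge N$,
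$$\begin{aligned}\Pr\big(J(\psi^\sharp,\theta_\tau^*)\le J^*\big)&\ge\mathbb E\,G(W_{1:\tau})-\nu\\&\ge\mathbb E\,G(W_{1:N})-\Pr(\tau<N)-\nu\\&\ge1-\delta-\beta_1-\beta_2-\nu.\qquad∎\end{aligned}$$

**Remark 1.** The amendments need no additional simulation per sample, but they can delay stopping. Amendment (i) moves the estimators by $O(1/n)$. Amendment (ii) adds at most $2\log n$ to each $\log(1/\beta_j)$ in (7).

**Remark 2.** The proof in [4] obtains (10) by applying a fixed-sample confidence bound at time $\tau$. In place of (11), it applies a fixed-sample success probability conditionally on $\tau\ge N$. The next section shows that both steps can fail for the original bounds.

## 5 Counterexample

Throughout this section, Algorithm 1 uses the original bounds.

**Theorem 2 (Failure of the original guarantee).** *For every $\nu\in(0,1)$, there are a problem satisfying Assumptions 1–4, an initial sample size $n_0$, and settings $\delta,\beta_1,\beta_2>0$ with $\gamma=\nu+\delta+\beta_1+\beta_2<1$, such that*
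$$\Pr\big(J(\psi^\sharp,\theta_\tau^*)\le J^*\big)<1-\gamma.$$

The mechanism is as follows. A leader that fails mildly gives a larger sample Kendall correlation than one that fails severely, so it is more likely to be returned. In the terminology of [10], the stopping rule is optimistic in the leader's cost. We arrange that the controllers which tend to fail mildly also fail slightly more often.

### 5.1 System Description

We first choose the law of $(Z,X)$. Divide $(0,1)$ into $K\ge3$ equal cells, and define a copula $D_K$ as follows. The variable $Z$ is uniform, and given $Z$, the variable $X$ is uniform on the cell containing $Z$, except that the first and last cells are exchanged. Then $D_K\to C_1$ weakly as $K\to\infty$.

Let $\kappa_{r,K}$ be the Kendall correlation of $(1-\nu)C_r+\nu D_K$. Kendall correlation is continuous under weak convergence of copulas, because ties have probability zero. For independent draws from $C_r$ and $C_{r'}$, the difference of the underlying Gaussian pairs has correlation $(r+r')/2$. The expected product of its signs is therefore $\frac2\pi\arcsin\frac{r+r'}2$. It follows that $\lim_K\kappa_{r,K}>\frac2\pi\arcsin r$ for $r<1$.

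Fix $K$ so large that $\sin(\pi\kappa_{r,K}/2)>r$ at $r=0.99$. The opposite inequality holds at $r=1$, since discordant pairs have positive probability. By continuity, equality holds at some $\rho\in(0.99,1)$. We take
$$(Z,X)\sim(1-\nu)C_\rho+\nu D_K,\qquad J^*=\tfrac12. \tag{12}$$
This law has a density and uniform marginals, and its associated Gaussian copula is $C_\rho$. Its conditional distribution function is at least $(1-\nu)G_{a,\rho}\ge G_{a,\rho}-\nu$. So Assumptions 1–3 hold, with $\alpha=1/2$.

Next we realise (12) by a system with a parameter $\eta\in[0,\nu(1-\nu)/4]$. Let $\theta=(z,s)$ be uniform on $(0,1)\times\{-1,1\}$, and let $\overline J(\theta)=z$. For $z\ge1/K$, the cost $J(\psi,\theta)$ has the conditional law of $X$ given $Z=z$ under (12). For $z<1/K$, it is drawn in one of three modes, where $h=1/(2K)$.

| Mode | Probability | Law of $J(\psi,\theta)$ |
|---|---|---|
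| regular | $1-\nu+s\eta$ | conditional law under $C_\rho$ given $z$ |
| mild | $\nu/2-s(\nu/4+\eta)$ | uniform on $(1-2h,\,1-h)$ |
| severe | $\nu/2+s\nu/4$ | uniform on $(1-h,\,1)$ |

Concretely, $\psi$ is uniform on $(0,1)^2$. One coordinate selects the mode, and the other is passed through the relevant quantile function. Thus Assumption 4 holds. Both mild and severe costs exceed $J^*$, and averaging over $s$ recovers (12).

Call the sequence of all $(Z_i,X_i)$, together with their modes, the *record*. The record determines $\tau$ and $I_\tau$, and its law does not depend on $\eta$. Hence neither does
$$\Delta:=\Pr(\text{sample }I_\tau\text{ is mild})-\Pr(\text{sample }I_\tau\text{ is severe}).$$

### 5.2 Bias of the Selected Sample

**Lemma 4 (Strict monotonicity).** *If $a<1$, $r<r'<1$ and $\widehat p_k(a,r)>1/2$, then $\widehat p_k(a,r)<\widehat p_k(a,r')<1$.*

**Proof.** The fraction in (4) has a finite supremum over $\Omega_k$, at both $r$ and $r'$, because $\mu_k^2\le2\log k$. At $r$, this supremum is positive. On $\Omega_k$ we have $c_1\ge1/k$, so (3) gives
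$$1-\sigma_k^2\ge\varepsilon:=1-(\pi/k)\cot(\pi/k)>0.$$
Replacing $r$ by $r'$ does not lower the numerator, and it multiplies the squared denominator by at most $1-(r'^2-r^2)\varepsilon$. This factor is below one and is independent of $\omega$, so the supremum strictly increases. ∎

**Lemma 5 (Mild failures are preferred).** *Let $n$ be sufficiently large, $n_0=n-1$ and $\beta_1=\beta_2=n^{-11}$. Then there is a $\delta\in(0,n^{-11}]$ for which $\Delta\ge\nu/(3n^5)$.*

**Proof.** *Choice of $\delta$.* Let $\mathcal E$ be the event that

- (a) the leader $I_n$ is mild, and $Z_{I_n}\ge n^{-2}$;
- (b) some $X_j$ with $j\le n$ lies in $(X_{I_n},X_{I_n}+h)$;
- (c) $q_n\ge1-n^{-11}$.

As $n\to\infty$, we have $n^{-2}\le Z_{I_n}<1/K$ with probability tending to one. So the probability of (a) tends to $\nu/2$. Also, with probability tending to one, every open subinterval of $(0,1)$ of length $h$ contains some $X_j$, and then (a) implies (b).

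For (c), the widths in (7) tend to zero, so $(\underline\alpha_n,\underline\rho_n)\to(1/2,\rho)$ in probability by (9). Take $\omega=\pi/4$, for which $\mu_n^2=\frac\pi2\log(n/4)$ and $\sigma_n\to0$. The fraction in (4), divided by $\sqrt{\log n}$, then converges in probability to
$$\sqrt{\frac{\pi\rho^2}{2(1-\rho^2)}}>\sqrt{22}.$$
Since $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, the probability of (c) tends to one.

Thus $\Pr(\mathcal E)\ge\nu/3$ for large $n$. The variable $q_n$ is a function of $(\widehat\alpha_n,\widehat\kappa_n)$, so it takes at most $(n+1)\big(\binom n2+1\big)\le n^3$ values. By Lemma 4, they are all below one. Neither $q_n$ nor $\mathcal E$ depends on $\delta$. We may therefore choose $\delta\in(0,n^{-11}]$ with
$$\Pr(\mathcal E,\ q_n=1-\delta)\ge\frac\nu{3n^3}. \tag{13}$$

*Pairing of records.* Let $\mathcal M_i$ and $\mathcal S_i$ be the events that $I_\tau=i$ and that sample $i$ is mild or severe, respectively. Let $T_i$ exchange these two modes in sample $i$, shifting $X_i$ by $\pm h$ and changing nothing else. This map is an involution that preserves the law of the record.

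We claim that $T_i\mathcal S_i\subseteq\mathcal M_i$. Take a record in $\mathcal S_i$ with $\tau=k$, and lower $X_i$ by $h$. The decisions before time $i$ are unchanged, and so is $\widehat\alpha_k$. Since $Z_i$ is the smallest of the first $k$ scores, $\widehat\kappa_k$ does not decrease. By Lemma 4, we still have $q_k\ge1-\delta$. So the algorithm stops at some time in $[i,k]$, when $i$ is the leader. This proves the claim, and hence
$$\Delta=\sum_i\Pr(\mathcal M_i\setminus T_i\mathcal S_i). \tag{14}$$

*Unpaired records.* Take a record in $\mathcal E\cap\{q_n=1-\delta\}\cap\{Z_{n+1}<n^{-2}\}$, and let $i=I_n$. The algorithm stops at its first test, at time $n$, so the record lies in $\mathcal M_i$.

Now raise $X_i$ by $h$. By (b), $\widehat\kappa_n$ strictly decreases. It was positive, so $\underline\rho_n$ strictly decreases too, while $\underline\alpha_n$ is unchanged. By Lemma 4, the test at time $n$ now fails, and sample $n+1$ then displaces the leader. So the original record is not in $T_i\mathcal S_i$.

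By (13) and the independence of $Z_{n+1}$, such records have probability at least $\nu/(3n^5)$. The lemma follows from (14). ∎

### 5.3 Performance on the Test Plant

**Proof of Theorem 2.** Use the settings of Lemma 5, and take $\eta=\nu(1-\nu)\Delta/4$. Write the output as $\theta_\tau^*=(z^*,s^*)$.

When $z^*<1/K$, the test can succeed only in the regular mode, which has probability $1-\nu+s^*\eta$. As $\tau\ge n$, we also have $\Pr(z^*\ge1/K)\le(1-1/K)^n$. Therefore
$$\Pr\big(J(\psi^\sharp,\theta_\tau^*)\le J^*\big)\le1-\nu+\eta\,\mathbb E\big[s^*\mathbb I_{\{z^*<1/K\}}\big]+(1-1/K)^n.$$

By Bayes' rule and the table, the conditional mean of $s_i$ given the record is
$$\frac\eta{1-\nu},\qquad-\frac12-\frac{2\eta}\nu,\qquad\frac12$$
for a regular, mild or severe sample, respectively. The record determines $I_\tau$, so
$$\mathbb E\big[s^*\mathbb I_{\{z^*<1/K\}}\big]\le\frac\eta{1-\nu}-\frac\Delta2\le-\frac\Delta4.$$
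Together with Lemma 5, this gives
$$\Pr\big(J(\psi^\sharp,\theta_\tau^*)\le J^*\big)\le1-\nu-\frac{\nu^3(1-\nu)}{144\,n^{10}}+(1-1/K)^n.$$
For large $n$, the right-hand side is smaller than $1-\nu-3n^{-11}$, which is positive and at most $1-\gamma$. ∎

### 5.4 Discussion

The violation exhibited above is very small, and it does not call into question the simulations reported in [4]. It does show that amendment (ii) alone is not enough. The construction uses only that the widths are deterministic, positive and vanishing, so it also applies with (ii) in force.

Amendment (ii) is there to secure (10). With the original widths, (10) can fail by a wide margin even when $\nu=0$. To see this, take $\delta=1/2$, $J^*=0$ and any $\beta_1,\beta_2\in(0,1/4)$.

First let $Z$ and $X$ be independent standard Gaussians. Then $\widehat\alpha_n$ and $\widehat\kappa_n$ are independent, being functions of the order statistics and of the ranks, respectively. They are asymptotically Gaussian on the scale $n^{-1/2}$, about $1/2$ and $0$ [14]. So the probability of $\{\underline\alpha_n\ge1/2,\ \underline\rho_n>0\}$ has a positive limit. These events therefore occur infinitely often with positive probability, and hence almost surely, by the Hewitt–Savage zero–one law [15]. Each forces $q_n\ge1/2$ once $\Omega_n$ is non-empty. Thus $\Pr(\tau\le m)>0.99$ for some $m$.

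By continuity in total variation, this inequality persists when $X$ is given a small positive mean and any sufficiently small correlation $\rho>0$ with $Z$. Then $\alpha<1/2$, and $p_m(\alpha,\rho)\to\alpha$ as $\rho\to0$. For small $\rho$ we have $N>m$, and so $\Pr(\tau<N)>0.99$. This example refutes (10) for the original bounds, although it does not refute (1).

## 6 Conclusion

The guarantee of [4, Theorem 4] fails for the algorithm as originally given. It holds, with the same assumptions and the same constants, once the leader's cost is withheld and the confidence bounds are made simultaneous. The proof then reduces to comparing the leader at the stopping time with the leader at one deterministic time.

Two questions remain open. We do not know whether the original algorithm satisfies (1) when $\nu=0$. Nor do we know whether amendment (i) alone suffices for (1), which would call for an argument that avoids (10).

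## Appendix A. Proof of Lemma 1

Let $\lambda=\Phi'/(1-\Phi)$ be the Gaussian hazard rate. The ratio of $\lambda(x)$ to $(1+x_+)e^{-x_-^2/2}$ is continuous and positive, with finite positive limits at $\pm\infty$. It therefore lies between two positive constants.

Fix $\omega$, and write $x=\mu_n+\sigma_ny$ for $y\in\mathbb R$. Then $x_-\le|\mu_n|+\sigma_ny_-$ and $\sigma_ny_+\le|\mu_n|+x_+$. By the Cauchy–Schwarz inequality and (3),
$$x_-^2\le\frac{\mu_n^2}{1-\sigma_n^2}+y_-^2,\qquad1+y_+\le\frac{(1+|\mu_n|)(1+x_+)}{\sigma_n}.$$
Hence, for an absolute constant $c>0$ and all $y$,
$$\frac{n\sigma_n\lambda(\mu_n+\sigma_ny)}{\lambda(y)}\ge\frac{c\,n\sigma_n^2}{1+|\mu_n|}\exp\left(-\frac{\mu_n^2}{2(1-\sigma_n^2)}\right)=n^{1-1/(2c_2)+o(1)}.$$
As $2c_2>1$, this exceeds one for all large $n$. Integrating $n\sigma_n\lambda(\mu_n+\sigma_ny)\ge\lambda(y)$ from $-\infty$ gives
$$\Pr(W_{1:n}>\mu_n+\sigma_ny)=\big(1-\Phi(\mu_n+\sigma_ny)\big)^n\le1-\Phi(y).$$
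So $W_{1:n}$ is stochastically smaller than $\mu_n+\sigma_nW$. Since $G_{a,r}$ is non-increasing, $p_n(a,r)\ge\mathbb E\,G_{a,r}(\mu_n+\sigma_nW)$, which equals the right-hand side of (4). ∎
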